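# Identification in the Limit of Probabilistic Automata: an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Denis and Esposito proved that probabilistic finite automata (PFA) can be identified in the limit with probability one, and identified exactly when their parameters are rational. We give a short self-contained proof of both statements. It uses no uniform continuity, compactness, Vapnik-Chervonenkis bound or continued fractions. The learner checks only that no observed word receives too little probability, and keeps its current structure for as long as this check can be met. Its hypotheses are PFA and converge to the target in total variation. A variant finds the support of a smallest PFA generating the target.

**Topics:** grammatical inference, identification in the limit, probabilistic automata, stochastic languages.

## 1 Introduction

A probabilistic finite automaton (PFA) produces a random word by walking through a non deterministic automaton, its *support*, according to real-valued *parameters*. A learner who sees independent words produced in this way has to choose both a support and parameters. In the stochastic version of Gold's model [1, 2], it succeeds if, almost surely, it changes support finitely often and its distributions converge to the target.

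For countable classes the problem is well understood. Angluin [2] identifies the members of any list of distributions that can be uniformly and computably approximated; see also Vitányi and Chater [3]. This covers PFA with rational parameters, but not the uncountable class of all PFA. Deterministic PFA were treated by Carrasco and Oncina [4] and by de la Higuera and Thollard [5]. The theorem for all PFA is due to Denis and Esposito [6, 7]. The later algorithm DEES [8] is efficient, but it returns automata which may have negative parameters, so it does not give this theorem.

The proof in [6], the simplest we know of, searches a grid of parameters for a good fit to the empirical frequencies, using as few states as possible. Its analysis rests on a Vapnik-Chervonenkis inequality, a nine-step proof that word probabilities are continuous in the parameters uniformly over all words, and two further compactness arguments. Rational parameters are then recovered by continued fractions.

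We keep from [6] the grid search, the shrinking tolerance and the use of the Borel-Cantelli Lemma. Two observations replace most of the analysis.

- *Lower bounds suffice.* Two distributions have the same total mass, so if one nearly dominates the other, they are close. This is Scheffé's argument [9]. Convergence therefore follows from the test itself, whatever the parameters do.
- *Wrong supports need not be refuted.* A support that keeps passing the test already yields convergent hypotheses. So the learner runs through a list in which every support recurs infinitely often, and advances only on failure. It cannot get past a late occurrence of the true support.

The other devices also have precedents. Lists with infinitely many repetitions are used, for instance, by Ryabko and Hutter [10]. Rounding the parameters of an automaton with multiplicative control of word probabilities goes back at least to Abe and Warmuth [11].

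Section 3 contains the whole proof of the two identification theorems. The algorithm of [6] also finds the minimal number of states, which the definition of identification does not require. Section 4 recovers and strengthens this property. The results of [6] on multiplicity automata are independent of identification and are not considered here.

## 2 Preliminaries

### 2.1 Automata and Stochastic Languages

Fix a finite alphabet $\Sigma$, and write $|w|$ for the length of $w\in\Sigma^*$. A *stochastic language* is a function $P:\Sigma^*\to[0,1]$ whose values sum to 1. We put $\|P-P'\|_1=\sum_w|P(w)-P'(w)|$.

All automata have a set of states of the form $Q=\{1,\dots,k\}$ with $k\ge1$. A non deterministic finite automaton (NFA) is *trimmed* if each state lies on a path from an initial state to a terminal state. We call a trimmed NFA a *structure*. Being trimmed is decidable, so the structures can be effectively listed.

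### 2.2 Probabilistic Automata

Consider $A=\langle\Sigma,Q,\varphi,\iota,\tau\rangle$, where $\iota,\tau:Q\to[0,1]$ and $\varphi:Q\times\Sigma\times Q\to[0,1]$. The values of these maps are the *parameters* of $A$. The nonzero values of $\iota$, $\tau$ and $\varphi$ mark the initial states, terminal states and transitions of an NFA, the *support* of $A$. For $w=x_1\cdots x_l$, let

$$P_A(w)=\sum_{q_0,\dots,q_l\in Q}\iota(q_0)\,\varphi(q_0,x_1,q_1)\cdots\varphi(q_{l-1},x_l,q_l)\,\tau(q_l).\tag{1}$$

Each term is a product of $|w|+2$ parameters.

We group the parameters into *rows*. One row consists of all the values of $\iota$. Each state $q$ gives another row, consisting of $\tau(q)$ and all the values $\varphi(q,x,r)$. If every row sums to 1, then $A$ describes a random walk. It starts according to $\iota$ and, in state $q$, either stops with probability $\tau(q)$, or emits $x$ and moves to $r$ with probability $\varphi(q,x,r)$. The probability that it stops with output $w$ is $P_A(w)$.

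We call $A$ a *PFA* if every row sums to 1 and its support is trimmed. In that case, from any state, the walk stops within $k$ steps with probability bounded away from 0. Hence it stops almost surely, and $P_A$ is a stochastic language. We write $\mathcal S_{\rm PFA}(\Sigma)$ for the set of these languages, and $\mathcal S_{\rm PFA}(\Sigma)[\mathbb Q]$ for the set of those generated by a PFA with rational parameters.

### 2.3 Learning Stochastic Languages

A *complete presentation* of $P$ is an infinite sequence $S$ of independent words with law $P$. Its first $n$ terms form the sample $S_n$, and $P_n(w)$ is the relative frequency of $w$ in $S_n$. The learning criterion is that of [6].

**Definition 1.** A class $\mathcal C\subseteq\mathcal S_{\rm PFA}(\Sigma)$ is *identifiable in the limit with probability one* if some algorithm maps each sample $S_n$ to a PFA $R_n$ so that, for every $P\in\mathcal C$ and almost every complete presentation of $P$,

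1. the support of $R_n$ is the same for all large $n$, and
2. $P_{R_n}\to P$.

The identification is *strong* if, in addition, $P_{R_n}=P$ for all large $n$.

The convergence established in [6] is uniform over words. We prove $\|P_{R_n}-P\|_1\to0$, which implies it.

## 3 Identifying $\mathcal S_{\rm PFA}(\Sigma)$ in the limit

### 3.1 Weak identification

Let $S$ be a complete presentation of a stochastic language $P$. The learner works in rounds, and round $m$ looks only at $S_{m^4}$. Call $S$ *good* if, for all large $m$,

$$|P_{m^4}(w)-P(w)|\le 1/m\quad\text{for every }w\in\Sigma^*.\tag{2}$$

**Lemma 1.** *With probability one, $S$ is good.*

*Proof.* The frequency $P_{m^4}(w)$ has mean $P(w)$ and variance at most $P(w)/m^4$. By Chebyshev's inequality and a union bound, (2) fails with probability at most $\sum_w m^2P(w)/m^4=1/m^2$. These bounds are summable, so the Borel-Cantelli Lemma applies. □

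Say that a PFA $B$ *passes test $m$* if

$$P_B(w)\ge P_{m^4}(w)-2/m\quad\text{for every }w\in\Sigma^*.\tag{3}$$

The inequality holds automatically for words that do not occur in $S_{m^4}$. So the test is decidable when $B$ has rational parameters.

**Lemma 2.** *Suppose that $S$ is good and that, for each $m$ in an infinite set $M$, the PFA $B_m$ passes test $m$. Then $\|P_{B_m}-P\|_1\to0$ as $m\to\infty$ in $M$.*

*Proof.* For large $m\in M$, (2) and (3) give $P(w)-P_{B_m}(w)\le3/m$ for every $w$. The function $P-P_{B_m}$ sums to 0, so its positive and negative parts have equal sums. Thus

$$\|P-P_{B_m}\|_1=2\sum_w\bigl(P(w)-P_{B_m}(w)\bigr)^+\le2\sum_w\min\bigl(P(w),3/m\bigr).$$

The last sum tends to 0 by dominated convergence. □

Let $\ell_m$ be the greatest length of a word in $S_{m^4}$, and let $N_m=m^2(\ell_m+2)$. An *$m$-solution* is a PFA which passes test $m$ and whose parameters are multiples of $1/N_m$. The $m$-solutions with a given support can be computed from $S_{m^4}$ by a finite search.

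**Lemma 3.** *Suppose that $S$ is good and that $P=P_A$ for a PFA $A$. For all large $m$, there is an $m$-solution with the same support as $A$.*

*Proof.* Take $m$ so large that (2) holds and every nonzero parameter of $A$ is at least $1/m$. In each row of $A$, round all entries down to multiples of $1/N_m$, then add the lost mass to one entry that was nonzero in $A$. The lost mass is itself a multiple of $1/N_m$, since the row summed to 1. Call the result $B$.

The rows of $B$ sum to 1 and zero parameters stay zero. A nonzero parameter $a$ becomes some

$$b\ \ge\ a-1/N_m\ \ge\ (1-m/N_m)\,a\ >\ 0.$$

So $B$ is a PFA with the same support as $A$. For $w$ in $S_{m^4}$, formula (1), Bernoulli's inequality and (2) give in turn

$$P_B(w)\ \ge\ (1-m/N_m)^{\ell_m+2}P(w)\ \ge\ (1-1/m)P(w)\ \ge\ P_{m^4}(w)-2/m.\qquad\square$$

**Theorem 1** (Denis and Esposito). *The class $\mathcal S_{\rm PFA}(\Sigma)$ can be identified in the limit with probability one.*

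*Proof.* Fix a computable list $G_1,G_2,\dots$ of structures in which every structure occurs infinitely often. The learner is as follows.

```
Input: a sample S_n.
i ← 1;  B ← the one-state PFA generating only the empty word
for m = 1 to ⌊n^(1/4)⌋ do
    if there is an m-solution with support G_i
        then B ← the first one, in lexicographic order
        else i ← i + 1
endfor
Output: B.
```

Let $P=P_A$ be the target. By Lemma 1, we may assume that $S$ is good. Round $m$ does not depend on $n$, so the runs on $S_1,S_2,\dots$ are initial segments of one infinite run.

By Lemma 3, there is an $m_0$ such that the support of $A$ carries an $m$-solution for every $m\ge m_0$. Choose $j\ge m_0$ such that $G_j$ is this support. At the start of round $m$ we always have $i\le m$. So a round that starts with $i=j$ has $m\ge m_0$, and leaves $i$ unchanged. Hence $i$ never exceeds $j$.

Being nondecreasing, $i$ is eventually constant. From then on, each round $m$ sets $B$ to a PFA which has the fixed support $G_i$ and passes test $m$. By Lemma 2, the distributions of these PFA converge to $P$. □

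### 3.2 Strong identification

For rational targets, we list the automata themselves instead of their supports. The result can also be deduced from [2].

**Theorem 2** (Denis and Esposito). *The class $\mathcal S_{\rm PFA}(\Sigma)[\mathbb Q]$ can be strongly identified in the limit with probability one, by a learner whose output automaton is eventually constant.*

*Proof.* Fix a computable list $A_1,A_2,\dots$ of the PFA with rational parameters, each occurring infinitely often. Replace the body of the loop by

```
if A_i passes test m then B ← A_i else i ← i + 1
```

Let $P=P_A$, where $A$ has rational parameters, and let $S$ be good. By (2), $A$ passes every test from some $m_0$ on. Choose $j\ge m_0$ with $A_j=A$. As before, $i$ never exceeds $j$, so it is eventually constant. The output is then a fixed PFA $A_i$ which passes all remaining tests. Lemma 2, applied to this constant sequence, gives $P_{A_i}=P$. □

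## 4 Identifying a minimal support

The learner of Theorem 1 may settle on a support that is larger than necessary. To avoid this, it is enough to restart the search at each round and to try small structures first. The proof adapts the subsequence argument of [6, Proposition 3]. This is our only use of compactness, and Section 3 does not depend on it.

The *size* of a structure is its total number of initial states, terminal states and transitions. List the structures computably and without repetition as $H_1,H_2,\dots$, ordered first by number of states and then by size. For $P\in\mathcal S_{\rm PFA}(\Sigma)$, let $H(P)$ be the first structure in this list that is the support of a PFA generating $P$. Such a PFA has the fewest possible states and, subject to that, the fewest nonzero parameters.

**Proposition 1.** *There is a learner which identifies $\mathcal S_{\rm PFA}(\Sigma)$ in the limit with probability one and whose final support, for target $P$, is almost surely $H(P)$.*

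*Proof.* On input $S_n$, let $m=\lfloor n^{1/4}\rfloor$. Find the least $i\le m$ such that $H_i$ is the support of an $m$-solution, and output the first such solution $B_m$. If there is no such $i$, output a fixed PFA.

Let $S$ be good and let $H(P)=H_j$. By Lemma 3, for all large $m$ the solution $B_m$ exists and its support is among $H_1,\dots,H_j$. By Lemma 2, $\|P_{B_m}-P\|_1\to0$.

Suppose that some $H_i$ with $i<j$ is the support of infinitely many $B_m$. Along a subsequence of these, the parameters converge to those of an automaton $C$. The rows of $C$ sum to 1. For each fixed $w$, expression (1) is a polynomial in the parameters, so $P_C(w)=P(w)$.

Delete the states of $C$ that cannot be reached from an initial state, and renumber the others. This changes neither $P_C$ nor the sums of the remaining rows. The walk visits each remaining state with positive probability, and it stops almost surely because $\sum_wP_C(w)=1$. So each remaining state leads to a terminal state, and we have a PFA generating $P$.

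The support of this PFA is $H_i$, or has fewer states than $H_i$, or has the same states and a smaller size. In each case it precedes $H_j$, contrary to the definition of $H(P)$. Hence $B_m$ has support $H_j$ for all large $m$. □

## 5 Conclusion

The identifiability of PFA comes down to a variance bound, the equality of two total masses, a rounding inequality and a counter that cannot grow forever. The same counter argument handles real and rational parameters. One further limit argument yields a minimal support that depends only on the target.

Like the algorithm of [6], these learners rely on exhaustive search. They show that PFA can be inferred in principle, and make no claim to efficiency.
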